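# Transit Equilibrium Assignment: A Short Convergence Proof for the Linearized Jacobi Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the convergence theorem of Wu, Florian and Marcotte for the linearized Jacobi and projection methods. Their error estimate is obtained from a weaker form of their norm condition. Each step is measured in its own metric, and the limiting equilibrium is found as a common point of nested compact sets. For Lipschitz, strongly monotone arc costs on a polytope, the condition is verified by expanding one square, provided that the step size and the variation of the scaling matrix are small enough. Under restrictions of the same kind, the argument extends to waiting costs that depend on the hyperpath. An example shows that the restriction on the scaling matrix cannot be dropped.

**Keywords:** transit assignment, variational inequality, linearized Jacobi method, projection method, error bound.

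**RÉSUMÉ**

Nous donnons une preuve courte du théorème de convergence de Wu, Florian et Marcotte, avec la même estimation d'erreur et sous une condition de norme plus faible. Pour des coûts d'arcs lipschitziens et fortement monotones sur un polytope, cette condition est satisfaite si le pas et la variation de la métrique sont assez petits. Un exemple montre que cette dernière restriction ne peut être omise.

## 1 Introduction

We study the convergence of linearized methods for the transit equilibrium assignment problem. This problem is a variational inequality whose unknowns are hyperpath flows and whose congestion costs depend on arc flows. Different hyperpath flows can load the arcs in the same way. Hence the equilibrium need not be unique, even for strongly monotone arc costs, and the iteration need not be a contraction.

Norm conditions for linearized methods go back to Pang and Chan (1982). Bertsekas and Gafni (1982) dealt with nonunique path flows for the projection method by means of an error bound. With a fixed metric, convergence also follows from co-coercivity (Tseng, 1990; Marcotte and Wu, 1995), and this approach extends to metrics whose changes satisfy a summability condition (Combettes and Vũ, 2014). No such summability is assumed for the linearized Jacobi method, whose metric is recomputed at each iterate.

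Wu, Florian and Marcotte (1991, 1994), hereafter WFM, proved linear convergence of that method under a norm condition. Our comparisons and statement numbers refer to their 1991 report. Their Theorem 3.2.1 is proved by deriving a one-step inequality, summing step lengths to obtain a Cauchy sequence, and passing to the limit in the iteration mapping. Their Proposition 3.2.3 treats strongly monotone costs, using a lemma of Bertsekas and Gafni and an appendix on matrix norms and generalized inverses. The closest later result that we know, Proposition 3.6 of Luke, Teboulle and Thao (2017), also goes through a Cauchy sequence and then identifies its limit.

We make two simplifications:

1. The limit is chosen from the start among the equilibria, in an intersection of nested sets. This gives convergence, the equilibrium property and the error estimate together. No series is summed and no continuity of the iteration is used.
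2. Each step is estimated in the metric that defines it. The scaling matrix then cancels from the cross term, and the strongly monotone case reduces to one square and an error bound checked at finitely many vertices.

The individual tools are classical. The nested sets are those used in the principles of Ekeland (1974) and Caristi (1976). Estimating a step in its own metric is customary in variable metric analysis. The error bound is a bounded case of Hoffman (1952); we include a proof and claim no priority for it.

Section 2 fixes the notation, and Section 3 contains the complete proof. Section 4, which that proof does not use, examines two hypotheses on the costs. Section 5 concludes.

## 2 Notation and Formulation

### 2.1 Basic notation and assumptions

The feasible hyperpath flows form a nonempty compact convex set $\Omega\subset\mathbb R^n$. In the transit model it is a polytope, defined by demand and nonnegativity constraints. Given a cost mapping $S$, a *solution* is a point $y\in\Omega$ such that

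$$S(y)^t(x-y)\ge0\qquad\text{for all }x\in\Omega. \tag{1}$$

A solution exists whenever $S$ is continuous (Hartman and Stampacchia, 1966).

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For $B$ symmetric positive definite, let $\|x\|_B=(x^tBx)^{1/2}$, and let $\Pi_B$ be the projection onto $\Omega$ in this norm. We use three textbook facts:

- $p=\Pi_B(z)$ if and only if $p\in\Omega$ and $(p-z)^tB(x-p)\ge0$ for all $x\in\Omega$;
- $\Pi_B$ is nonexpansive in $\|\cdot\|_B$;
- if $A$ is positive definite and $A\preceq B$, then $B^{-1}\preceq A^{-1}$.

### 2.2 The structure of the cost functions

Let $\delta$ be the arc-hyperpath matrix, $s$ the arc cost mapping and $W$ the vector of fixed waiting costs. Then

$$S(h)=\delta^ts(\delta h)+W. \tag{2}$$

In their vector formula (3), WFM write the fixed costs as

$$W=\delta^tw. \tag{3}$$

In that case (1) reads $[s(\delta y)+w]^t(v-\delta y)\ge0$ for all $v\in\delta\Omega$, which is a condition on $\delta y$ alone. So if the equilibrium arc flow $v^*$ is unique, the solution set is

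$$X^*=\{h\in\Omega:\ \delta h=v^*\}.$$

The arc costs are *Lipschitz and strongly monotone* if there are $L,\lambda>0$ such that, for $v,v'\in\delta\Omega$,

$$\|s(v)-s(v')\|_2\le L\|v-v'\|_2,\qquad [s(v)-s(v')]^t(v-v')\ge\lambda\|v-v'\|_2^2. \tag{4}$$

Then $v^*$ exists. It is unique, as one sees by adding the inequalities (1) for two solutions.

## 3 A General Linearized Method

### 3.1 The linearized method

Fix $\alpha>0$ and symmetric positive definite matrices $B(h)$, $h\in\Omega$. The method is $h^{l+1}=P(h^l)$, where $p=P(h)\in\Omega$ is defined by

$$[\alpha S(h)+B(h)(p-h)]^t(x-p)\ge0\qquad\text{for all }x\in\Omega. \tag{5}$$

The linearized Jacobi method takes for $B(h)$ the diagonal of $\nabla S(h)$, and the projection method takes a constant matrix. With $B=B(h)$, (5) and (1) say that

$$P(h)=\Pi_B\big(h-\alpha B^{-1}S(h)\big),\qquad y=\Pi_B\big(y-\alpha B^{-1}S(y)\big)\ \text{ for every solution }y. \tag{6}$$

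As in WFM, we fix a symmetric positive definite matrix $\bar B$ with $\bar B\preceq B(h)$ for all $h\in\Omega$. Such a matrix exists exactly when the eigenvalues of the $B(h)$ are bounded away from zero, for example when $B(\cdot)$ is continuous; a small multiple of the identity will then do. From now on, $\|\cdot\|$ denotes $\|\cdot\|_{\bar B}$.

### 3.2 The linearized Jacobi method

Let $X$ be a nonempty closed set of solutions. For $h\in\Omega$, let $y(h)$ be a point of $X$ nearest to $h$, and put

$$d(h)=\|h-y(h)\|,\qquad e(h)=\alpha[S(y(h))-S(h)]-B(h)[y(h)-h].$$

**Theorem 3.2.1 (Convergence Theorem)** *Let $0<\theta<1$ and $C=(1+\theta)/(1-\theta)$. Suppose that, for all $h\in\Omega$,*

$$\|\bar B^{-1}e(h)\|\le\theta\,d(h), \tag{7}$$

*or only that*

$$\|B(h)^{-1}e(h)\|_{B(h)}\le\theta\,d(h). \tag{8}$$

*Then, for every $h^1\in\Omega$, the iterates converge to a solution $\bar h\in X$, and*

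$$\|h^l-\bar h\|\le C\,d(h^l)\le C\,\theta^{l-1}d(h^1). \tag{9}$$

**Proof.** Condition (7) implies (8), because $B(h)^{-1}\preceq\bar B^{-1}$.

Write $p=P(h)$, $y=y(h)$ and $B=B(h)$. The two points projected in (6) differ by $B^{-1}e(h)$, so

$$d(p)\le\|p-y\|\le\|p-y\|_B\le\|B^{-1}e(h)\|_B\le\theta\,d(h). \tag{10}$$

The triangle inequality through $y$ now gives

$$\|p-h\|+C\,d(p)\le(1+\theta+C\theta)\,d(h)=C\,d(h).$$

Therefore the compact sets

$$D_l=\{x\in X:\ \|x-h^l\|\le C\,d(h^l)\}$$

satisfy $D_{l+1}\subset D_l$. Each $D_l$ contains $y(h^l)$, so they have a common point $\bar h$. This point lies in $X$ and satisfies the first inequality of (9). The second follows from (10). $\square$

With $X=X^*$, (7) is condition (19) of WFM and (9) contains their estimate (21). This proves their Theorem 3.2.1. That $X^*$ consists of solutions follows from (3). It is also used in their proof, and it is necessary for their conclusion, as one sees by taking $h^1\in X^*$.

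We turn to the verification of (8) for strongly monotone costs.

**Proposition 3.2.1** *Let $\Omega$ be a polytope, let $\varphi_1,\dots,\varphi_k$ be affine functions, and let $Z\ne\emptyset$ be the set of their common zeros in $\Omega$. Then there is $K>0$ such that $\operatorname{dist}(h,Z)\le K\sum_j|\varphi_j(h)|$ on $\Omega$.*

**Proof.** Cut $\Omega$ into the finitely many polytopes on which each $\varphi_j$ has a prescribed weak sign. Choose $K$ so that the inequality holds at all their vertices. This is possible because there are finitely many vertices, and the left side vanishes wherever the sum does. On each piece the left side is convex and the right side is affine, so the inequality holds on the whole piece. $\square$

Assume now (2)–(4), let $\Omega$ be a polytope, and take $X=X^*$. Applying Proposition 3.2.1 to the components of $\delta h-v^*$ gives $\kappa>0$ with

$$\kappa\,d(h)^2\le\|\delta h-v^*\|_2^2\qquad(h\in\Omega). \tag{11}$$

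Choose $\beta>0$ with $\delta\bar B^{-1}\delta^t\preceq\beta I$, and put

$$c=\alpha(2\lambda-\alpha\beta L^2).$$

**Proposition 3.2.2** *In this setting, let $\sigma\ge1$ satisfy $\|h-y(h)\|_{B(h)}^2\le\sigma\,d(h)^2$ on $\Omega$, as it does if $B(h)\preceq\sigma\bar B$. If $0<\theta<1$ and*

$$\sigma-c\kappa\le\theta^2, \tag{12}$$

*then (8) holds. Hence the iterates converge from every starting point, with the estimate (9).*

**Proof.** Let $B=B(h)$, $u=h-y(h)$ and $z=s(\delta h)-s(v^*)$. Then $\delta u=\delta h-v^*$ and $B^{-1}e(h)=u-\alpha B^{-1}\delta^tz$. By (4) and $B^{-1}\preceq\bar B^{-1}$,

$$\|B^{-1}e(h)\|_B^2=\|u\|_B^2-2\alpha z^t\delta u+\alpha^2z^t\delta B^{-1}\delta^tz\le\sigma\,d(h)^2-c\,\|\delta u\|_2^2. \tag{13}$$

Condition (12) forces $c>0$. By (11), the right side is therefore at most $(\sigma-c\kappa)\,d(h)^2$. $\square$

**Comparison of the constants.** Proposition 3.2.3 of WFM assumes

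$$\omega-2\alpha\lambda\kappa+\alpha^2L^2\beta^2\le\theta^2<1.$$

Here $\omega>1$ satisfies $\|\bar B^{-1}B(h)u\|^2\le\omega\|u\|^2$ for $u=h-y(h)$. Their $\beta$ is $\|\delta\|_F^2/\lambda_{\min}(\bar B)$, which is admissible above, and their constant in (11) is written $\gamma\eta$.

By the Cauchy–Schwarz inequality we may take $\sigma=\sqrt\omega\le\omega$. Apart from the trivial case $X^*=\Omega$, we have $\kappa\le\beta$, since $\|\delta u\|_2^2\le\beta\|u\|^2$. Their assumption thus implies (12) with the same $\theta$, and their convergence result follows.

If $B(h)\preceq\sqrt\omega\,\bar B$, their intermediate condition (7) follows as well. Indeed, the triangle inequality and the computation (13) with $\bar B$ in place of $B$ give

$$\|\bar B^{-1}e(h)\|\le\big(\sqrt\omega-1+\sqrt{1-c\kappa}\big)\,d(h),$$

and the square of this factor is at most $\omega-c\kappa\le\theta^2$.

### 3.3 The projection method

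If $B(h)=\bar B$, then $\sigma=1$. Under the assumptions preceding Proposition 3.2.2, the projection method therefore converges linearly from every starting point whenever $0<\alpha<2\lambda/(\beta L^2)$. This includes the linearized Jacobi method for affine costs with a positive diagonal.

## 4 Structural Analysis of the Cost Function

### 4.1 Waiting costs that depend on the hyperpath

Formula (3) is a real restriction. Consider one stop served by two lines of equal frequency. Sending half of the passengers to each line gives the same arc flows as letting everyone board the first vehicle, but it doubles the fixed waiting cost. Our argument covers this situation if one term is added to the distance.

Assume (2) and (4), with $W$ arbitrary and $\Omega$ a polytope. Fix a solution $h^*$, and put $v^*=\delta h^*$ and $q(h)=S(h^*)^t(h-h^*)$. Then $q\ge0$ on $\Omega$, and the solution set is

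$$X=\{h\in\Omega:\ \delta h=v^*,\ q(h)=0\}.$$

Indeed, a solution $h$ satisfies

$$q(h)+\lambda\|\delta h-v^*\|_2^2\le S(h)^t(h-h^*)\le0,$$

so it lies in $X$. Conversely, if $y\in X$, then $S(y)=S(h^*)$, and so $S(y)^t(x-y)=q(x)\ge0$ for all $x\in\Omega$.

Since $q$ is bounded on $\Omega$, Proposition 3.2.1 gives $\kappa'>0$ with

$$\kappa'd(h)^2\le\|\delta h-v^*\|_2^2+q(h)\qquad(h\in\Omega). \tag{14}$$

The use of such error bounds for costs with an added linear term is familiar from Luo and Tseng (1993).

**Theorem 4.1.1** *In this setting, suppose that $\bar B\preceq B(h)\preceq\sigma\bar B$ on $\Omega$, that $m=\min(c,\alpha)>0$, and that $\sigma<1+m\kappa'$. Put*

$$\theta=\max(\sigma-m\kappa',\tfrac12)^{1/2},\qquad C=\frac{1+\theta}{1-\theta},\qquad r=(d^2+2\alpha q)^{1/2}.$$

*Then, for every $h^1\in\Omega$, there is a solution $\bar h$ with $\|h^l-\bar h\|\le C\theta^{l-1}r(h^1)$ for all $l$.*

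**Proof.** Write $p=P(h)$, $y=y(h)$ and $B=B(h)$. Taking $x=y$ in (5) gives

$$\|p-y\|_B^2+\alpha q(p)\le e(h)^t(p-y)\le\tfrac12\|B^{-1}e(h)\|_B^2+\tfrac12\|p-y\|_B^2.$$

Inequality (13) remains valid, because $W$ cancels in $e(h)$. Together with (14), it yields

$$\|p-y\|^2+2\alpha q(p)\le\sigma d(h)^2-m\|\delta h-v^*\|_2^2\le(\sigma-m\kappa')d(h)^2+mq(h)\le\theta^2r(h)^2.$$

Thus $r(p)$ and $\|p-y\|$ are both at most $\theta r(h)$. Also $d\le r$. The nested-set argument of Theorem 3.2.1 now applies with $r$ in place of $d$. $\square$

### 4.2 The variation of the scaling matrix

Both $\sigma$ above and $\omega$ in WFM restrict the variation of $B(h)$. For general smooth arc costs, some restriction of this kind is needed.

**Proposition 4.2.1** *There is a four-arc problem with smooth costs satisfying (4), and with a positive diagonal of $\nabla S$ on $\Omega$, for which the linearized Jacobi method is not globally convergent to a solution for any $\alpha>0$.*

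**Proof.** Take $\delta=I$, $W=0$ and $\Omega=\{h\ge0:\ h_1+h_2=h_3+h_4=2\}$. The variables $x_i=(h_{2i-1}-h_{2i})/2$, $i=1,2$, identify $\Omega$ with the square $[-1,1]^2$. Put

$$F_1=x_1+8x_2,\quad F_2=x_2-8x_1,\quad b_1=1+\exp(-2F_1F_2),\quad b_2=1+\exp(2F_1F_2).$$

Define $s_{2i-1}$ and $s_{2i}$, with the upper and lower sign respectively, as

$$10\pm F_i+(b_i-\tfrac12)(h_{2i-1}+h_{2i}-2).$$

The last term vanishes on $\Omega$. Hence (4) holds with $\lambda=1$, and $x=0$ is the only solution. On $\Omega$, the diagonal of the Jacobian is $(b_1,b_1,b_2,b_2)$. One iteration replaces $x_i$ by $x_i-\alpha F_i/b_i$, truncated to $[-1,1]$.

Let $N(x)=\max(|2x_1+x_2|,|2x_2-x_1|)$. We show that the set $\{N\ge1\}$, which excludes a neighborhood of $0$, is invariant. The rotation $(x_1,x_2)\mapsto(-x_2,x_1)$ preserves $N$ and commutes with the iteration. We may therefore assume $N(x)=2x_1+x_2\ge1$. Then

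$$-F_2=3(2x_1+x_2)-2(2x_2-x_1)\ge1.$$

If $F_1>0$, we have

$$b_1/b_2=\exp(2F_1|F_2|)\ge2F_1|F_2|\ge2F_1/|F_2|.$$

Thus $2F_1/b_1+F_2/b_2\le0$, and this inequality is evident if $F_1\le0$. So the untruncated step does not decrease $2x_1+x_2$. If truncation occurs, the new point lies on the boundary of the square, where $N^2\ge\frac52\|x\|_2^2>1$. $\square$

## 5 Conclusions

The convergence theorem of WFM follows from the nonexpansiveness of a projection and the intersection property of nested compact sets. For Lipschitz, strongly monotone arc costs on a polytope, its weakened hypothesis (8) follows from one square and a vertex argument, subject to (12). The example of Section 4.2 does not use the particular waiting and discomfort functions of WFM. We have not determined whether the restriction on the scaling matrix can be removed for those functions.

## References

[1] Bertsekas, D.P. and Gafni, E.M., "Projection methods for variational inequalities with application to the traffic assignment problem", *Mathematical Programming Study* 17, 139-159 (1982).

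[2] Caristi, J., "Fixed point theorems for mappings satisfying inwardness conditions", *Transactions of the American Mathematical Society* 215, 241-251 (1976).

[3] Combettes, P.L. and Vũ, B.C., "Variable metric forward-backward splitting with applications to monotone inclusions in duality", *Optimization* 63, 1289-1318 (2014).

[4] Ekeland, I., "On the variational principle", *Journal of Mathematical Analysis and Applications* 47, 324-353 (1974).

[5] Hartman, P. and Stampacchia, G., "On some non-linear elliptic differential-functional equations", *Acta Mathematica* 115, 271-310 (1966).

[6] Hoffman, A.J., "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49, 263-265 (1952).

[7] Luke, D.R., Teboulle, M. and Thao, N.H., "Necessary conditions for linear convergence of iterated expansive, set-valued mappings with application to alternating projections", arXiv:1704.08926 (2017).

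[8] Luo, Z.-Q. and Tseng, P., "Error bounds and convergence analysis of feasible descent methods: a general approach", *Annals of Operations Research* 46-47, 157-178 (1993).

[9] Marcotte, P. and Wu, J.H., "On the convergence of projection methods: application to the decomposition of affine variational inequalities", *Journal of Optimization Theory and Applications* 85, 347-362 (1995).

[10] Pang, J.S. and Chan, D., "Iterative methods for variational and complementarity problems", *Mathematical Programming* 24, 284-313 (1982).

[11] Tseng, P., "Further applications of a splitting algorithm to decomposition in variational inequalities and convex programming", *Mathematical Programming* 48, 249-263 (1990).

[12] Wu, J.H., Florian, M. and Marcotte, P., "Transit equilibrium assignment: a model and solution algorithm", *Publication* 721, CRT, Université de Montréal (1991).

[13] Wu, J.H., Florian, M. and Marcotte, P., "Transit equilibrium assignment: a model and solution algorithms", *Transportation Science* 28, 193-203 (1994).
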